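# Estimating the local Gaussian cross-spectrum at the rate of a single lag

Claude

*Autonomous unpublished manuscript*

## Abstract

The local Gaussian cross-spectrum is the Fourier series of the local Gaussian cross-correlations of a time series. Its estimate from $n$ observations, $m$ lags and bandwidth $b$ is known to be asymptotically normal at a fixed frequency, at the rate $\sqrt{nb^6/m}$. This paper shows that the factor $m$ disappears when the bandwidth grows with the lag. The rank-based estimate then converges at the rate $\sqrt{nb^6}$ of a single correlation. It also converges as a process in the frequency, which gives simultaneous confidence bands. For lag densities of smoothness $s\in(2,4]$, the resulting error $n^{-(s-2)/(2s+2)}$ is minimax optimal, and a necessary and sufficient condition is found for it to be attainable. For a common bandwidth, the known limit theorem is extended to a much wider range of lags, with a variance that does not depend on the time series.

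## 1 Introduction

The ordinary cross-spectrum sees two time series only through their covariances. The local Gaussian cross-spectrum of Jordanger and Tjøstheim (2023), cited below as JT23, replaces the correlation at each lag by the local Gaussian correlation of Tjøstheim and Hufthammer (2013). It can show, for instance, that one series leads another in the lower tail but not at the centre. Its estimate converges slowly, since it pays for smoothing both in the state space and over frequencies. This paper shows that the second cost can be avoided.

**The known result:** Theorem 2.1 of JT23 extends the univariate theory of Jordanger and Tjøstheim (2022). It gives asymptotic normality at one frequency, at the rate $\sqrt{nb^6/m}$ when the bandwidth is $b$ in both coordinates. Its conditions include $nb^{10}/\log n\to\infty$ and $m^2b\to0$, which force $m=o(n^{1/20})$. The variance is left implicit and the bias is not analysed. For the effect of estimating the marginals, JT23 refers to Otneim and Tjøstheim (2017).

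**Related work:** The underlying fit is the local likelihood of Hjort and Jones (1996), and Tjøstheim et al. (2021) survey its Gaussian version. For a single fit, Otneim et al. (2013) study the bias, and Deep and Deep (2026) let the bandwidth depend on the location. The latter work with a variance of order $(nb^2)^{-1}$, whereas the small-bandwidth variance found here and in JT23 has order $(nb^6)^{-1}$.

The usual smoothed spectral estimates are asymptotically independent at distinct frequencies, so they cannot converge as processes (Kley et al., 2016, Remark 3.5). Their confidence bands rest on the theory of maxima and are wider by a logarithmic factor; see Liu and Wu (2010) and Kreiss et al. (2024).

**Bandwidths that grow with the lag:** After the marginals are normalised, a pair of observations far apart in time is almost Gaussian. The local Gaussian fit has no bias for Gaussian densities, so large lags tolerate large bandwidths. Their variances can then be made summable. The algorithm of JT23 permits one bandwidth per lag, but its theory uses a common one. This paper uses that freedom and proves the following.

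1. The rate improves from $\sqrt{nb^6/m}$ to $\sqrt{nb^6}$, and the convergence holds in the supremum norm over frequencies (Theorems 2.1 and 2.2).
2. For a common bandwidth and a mixing exponent above four, the conclusion of JT23 holds whenever $m=o(\sqrt n)$ and $m\log^4n=o(nb^6)$. The variance is explicit (Theorem 2.3).
3. Growing bandwidths attain the optimal single-lag rate exactly when any estimate can attain it. The common bandwidths of item 2 never do (Theorem 2.4).

All results concern the estimate computed from ranks. The trade of resolution between two directions is the principle of hyperbolic cross approximation (Dũng et al., 2018), which Neumann and von Sachs (1997) used for evolutionary spectra.

**An overview of the paper:** Section 2 contains the definitions and theorems. Section 3 interprets them, and Section 4 concludes. Appendix A derives the theorems from five lemmas, which are proved in Appendix B.

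## 2 Definitions

The point $v=(v_1,v_2)$ is fixed and omitted from the notation. The kernel is $K(x)=K_0(x_1)K_0(x_2)$, where $K_0$ is an even $C^2$ probability density with $|K_0(x)|+|K_0'(x)|+|K_0''(x)|\le Ce^{-cx^2}$. This covers the Gaussian kernel.

The Hölder norm $\|g\|_s$ is the sum of the supremum norms of the partial derivatives of order less than $s$ and the Hölder constants, with exponent $s+1-\lceil s\rceil$, of those of order $\lceil s\rceil-1$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $g_\infty(z)=\phi(z_1)\phi(z_2)$.

### 2.1 The local Gaussian correlations

For a bivariate density $g$ and a bandwidth $b$, minimise
$$
\int K(x)\{\psi(v+bx)-g(v+bx)\log\psi(v+bx)\}\,dx \tag{2.1}
$$
over all bivariate Gaussian densities $\psi$. The local Gaussian correlation is the limit of the correlation of the minimiser as $b\to0$. This limit will now be described through the *jet*
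$$
\mathcal Jg=(g,\partial_1g,\partial_2g,\partial_{11}g,\partial_{12}g,\partial_{22}g)(v)\in\mathbb R^6 .
$$

When $g(v)>0$, the jet determines $a=\log g(v)$, $q=\nabla\log g(v)$ and $H=-\nabla^2\log g(v)$. A Gaussian density with precision matrix $P$ and with $\nabla\log\psi(v)=q$ satisfies
$$
\log\psi(v)=\Lambda(q,P):=\tfrac12\log\det P-\tfrac12q'P^{-1}q-\log2\pi .
$$
The Gaussian densities that match the value and gradient of $g$ at $v$ thus correspond to the surface $\mathcal S=\{P\succ0:\Lambda(q,P)=a\}$. For symmetric matrices $B$, put $\|B\|_K^2=\operatorname{Var}(W'BW)$, where $W$ has density $K$.

**Definition 2.1.** A jet $J$ is *regular* if $J_1>0$ and $\|P-H\|_K^2$ has a unique minimiser $P$ on $\mathcal S$, at which its Hessian along $\mathcal S$ is positive definite. In that case, put
$$
R(J)=-\frac{P_{12}}{\sqrt{P_{11}P_{22}}},\qquad 
\sigma^2(J)=J_1\int K(x)^2\Big(\sum_{j=4}^6\partial_jR(J)\,[M^{-1}p(x)]_j\Big)^2dx, \tag{2.2}
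$$
where $p(x)=(1,x_1,x_2,x_1^2/2,x_1x_2,x_2^2/2)'$ and $M=\int Kpp'$.

**Lemma 2.1.** *The regular jets form an open set that contains the jet of every Gaussian density. On this set, $R$ is smooth and $\sigma^2>0$. If $\|g\|_s<\infty$ for some $s>2$ and $\mathcal Jg$ is regular, then (2.1) has a unique minimiser for small $b$, and its correlation tends to $R(\mathcal Jg)$. For the Gaussian kernel, $\sigma_\infty^2:=\sigma^2(\mathcal Jg_\infty)$ equals*
$$
\sigma_\infty^2=\frac{e^{|v|^2/2}}{8}\left(1-\frac{v_1^2v_2^2|v|^4}{(2+2|v|^2+|v|^4)^2}\right). \tag{2.3}
$$

The proof is in Appendix B.1.

### 2.2 The local Gaussian cross-spectrum

Let $\boldsymbol Y_t=(Y_{1,t},Y_{2,t})$ be two components of a strictly stationary series, with continuous marginal distribution functions $G_1,G_2$. Put $U_{i,t}=G_i(Y_{i,t})$ and $Z_{i,t}=\Phi^{-1}(U_{i,t})$. For $h\in\mathbb Z$, let $g_h$ be the density of $(Z_{1,t+h},Z_{2,t})$.

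Write $\rho(h|b)$ for the correlation of the minimiser of (2.1) when $g=g_h$, and $\rho(h)$ for its limit. When $\sum_h|\rho(h)|<\infty$, the local Gaussian cross-spectrum is
$$
f(\omega)=\sum_{h\in\mathbb Z}\rho(h)e^{-2\pi i\omega h}.
$$
The co-, quadrature, amplitude and phase spectra are $\operatorname{Re}f$, $-\operatorname{Im}f$, $|f|$ and $\operatorname{Arg}f$.

### 2.3 Estimation

The following is the estimate of JT23. Let $\lambda:[0,1]\to[-1,1]$ be continuous with $\lambda(0)=1$. Put $\lambda_m(h)=\lambda(|h|/m)$ for $|h|\le m$, and $\lambda_m(h)=0$ otherwise.

**Algorithm 2.1.**

1. Let $\hat U_{i,t}$ be the rank of $Y_{i,t}$ among $Y_{i,1},\dots,Y_{i,n}$, divided by $n+1$. Put $\hat Z_{i,t}=\Phi^{-1}(\hat U_{i,t})$.
2. For $|h|\le m$, minimise (2.1) with bandwidth $b_h$, replacing $g$ by the empirical distribution of the $n-|h|$ pairs $(\hat Z_{1,t+h},\hat Z_{2,t})$. Let $\hat\rho(h|b_h)$ be the fitted correlation, or $0$ if there is no unique minimiser.
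3. Put $\hat f(\omega)=\sum_{|h|\le m}\lambda_m(h)\hat\rho(h|b_h)e^{-2\pi i\omega h}$.

The population version of this estimate is
$$
f_n(\omega)=\sum_{|h|\le m}\lambda_m(h)\rho(h|b_h)e^{-2\pi i\omega h}.
$$

### 2.4 Asymptotic theory for $\hat f(\omega)$

#### 2.4.1 An assumption for $\boldsymbol Y_t$

Put $d_h=g_h-g_\infty$, $\epsilon_h=\|d_h\|_s$ and $\sigma_h=\sigma(\mathcal Jg_h)$.

**Assumption 2.1.** There are $A>2$, $s\in(2,4]$ and $C_0\ge1$ such that:

- (a) The strong mixing coefficients satisfy $\alpha(j)\le C_0j^{-A}$.
- (b) Any four distinct variables among the $Z_{i,t}$, and any smaller number of them, have a joint density bounded by $C_0$.
- (c) $\epsilon_h\le C_0$ for all $h$.
- (d) Every jet $\mathcal Jg_h$ is regular.

By Lemma B.2(a), items (a) and (c) imply $\mathcal Jg_h\to\mathcal Jg_\infty$ as $|h|\to\infty$. Item (d) therefore concerns only finitely many lags. It takes the place of the uniqueness assumptions in JT23.

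#### 2.4.2 An assumption for $n$, $m$ and the bandwidths

**Assumption 2.2.** With $\bar b=\max_{|h|\le m}b_h$ and $V_n=n^{-1}\sum_{|h|\le m}b_h^{-6}$,
$$
m\to\infty,\qquad m^2/n\to0,\qquad \bar b\to0,\qquad V_n\log^4n\to0 .
$$

One theorem also uses the condition
$$
A>4,\qquad\text{or}\qquad A\le4\ \text{ and }\ m\,\bar b^{\,2-4/A}\to0. \tag{2.4}
$$

#### 2.4.3 Convergence theorems

Let $N_h$, $h\in\mathbb Z$, be independent standard normal variables, independent of the data.

**Theorem 2.1.** *Let Assumptions 2.1 and 2.2 hold with $b_h=b\beta_h$, where the numbers $\beta_h>0$ do not depend on $n$. Put*
$$
\mathbb G(\omega)=\sum_{h\in\mathbb Z}\beta_h^{-3}\sigma_hN_he^{-2\pi i\omega h}.
$$

*(a) If $\sum_h\beta_h^{-3}<\infty$, then*
$$
\sqrt{nb^6}\,(\hat f-f_n)\xrightarrow{\ d\ }\mathbb G \tag{2.5}
$$
*in the space of continuous complex functions on $[0,1]$ with the supremum norm.*

*(b) If $\sum_h\beta_h^{-6}<\infty$ and $A>4$, then (2.5) holds for the finite-dimensional distributions.*

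The next theorem centres the estimate at $f$ itself.

**Theorem 2.2.** *Let Assumption 2.1 hold. Suppose that $\epsilon_h=O(|h|^{-\gamma})$ for some $\gamma>(s+1)/3$, and that $|1-\lambda(x)|\le Cx^2$. Choose*
$$
\tfrac13<\kappa<\min\Big\{1,\frac{\gamma-1}{s-2}\Big\},\qquad \beta_h=(1+|h|)^\kappa,\qquad b_h=b\beta_h,\qquad m=\lfloor(b\log n)^{-1/\kappa}\rfloor .
$$

*(a) If $b\asymp n^{-1/(2s+2)}$, then $\sup_\omega|\hat f(\omega)-f(\omega)|=O_P(n^{-(s-2)/(2s+2)})$.*

*For (b) and (c), suppose instead that $nb^{2s+2}\to0$ and $nb^6/\log^4n\to\infty$.*

*(b) The convergence (2.5) holds in the supremum norm with $f$ in place of $f_n$. On any compact set where $f\ne0$, the amplitude and phase satisfy, in the same norm,*
$$
\sqrt{nb^6}\,\big(|\hat f|-|f|,\ \operatorname{Arg}(\hat f/f)\big)\xrightarrow{\ d\ }\big(|f|\operatorname{Re}(\mathbb G/f),\ \operatorname{Im}(\mathbb G/f)\big).
$$

*(c) Let $\hat J(h)$ be the empirical jet in (B.2). Put $\hat\sigma_h=\sigma(\hat J(h))$, or $\hat\sigma_h=1$ if that jet is not regular. For $\pi_0\in(0,1)$, let $\hat c$ be the $\pi_0$-quantile, given the data, of*
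$$
\sup_\omega\Big|\sum_{|h|\le m}\lambda_m(h)\beta_h^{-3}\hat\sigma_hN_he^{-2\pi i\omega h}\Big|.
$$
*Then $\mathrm P\big(|\hat f(\omega)-f(\omega)|\le\hat c/\sqrt{nb^6}\text{ for all }\omega\big)\to\pi_0$.*

The third theorem treats the setting of JT23.

**Theorem 2.3.** *Let Assumptions 2.1 and 2.2 and condition (2.4) hold with $b_h=b$ for all $h$. Put $\tau^2=\sigma_\infty^2\int_0^1\lambda^2$. For distinct frequencies $\omega_1,\dots,\omega_r\in[0,\frac12]$, the variables*
$$
\sqrt{nb^6/m}\,\{\hat f(\omega_j)-f_n(\omega_j)\}
$$
*converge jointly in distribution to independent limits. If $0<\omega_j<\frac12$, the real and imaginary parts of the limit are independent $\mathrm N(0,\tau^2)$. If $\omega_j\in\{0,\frac12\}$, the limit is real and $\mathrm N(0,2\tau^2)$.*

#### 2.4.4 Optimality

Fix $A>4$, $s$, $C_0$ and numbers $0<e_h\le C_0$. Fix also a compact set $\mathcal K$ of regular jets with $\mathcal Jg_\infty$ in its interior. Let $\mathcal P$ be the class of series that satisfy Assumption 2.1 and have $\epsilon_h\le e_h$, $\mathcal Jg_h\in\mathcal K$ and $\sum_h|\rho(h)|<\infty$. Put
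$$
r_n=n^{-(s-2)/(2s+2)},\qquad \Theta_N=\sum_{|h|\le N}e_h^{6/(s+4)},\qquad \Theta=\lim_{N\to\infty}\Theta_N .
$$
An estimate *attains the rate* $r_n$ if its error is $O_P(r_n)$ uniformly over $\mathcal P$.

**Theorem 2.4.** *Fix $\omega$. Some estimate of $f(\omega)$ attains the rate $r_n$ if and only if $\Theta<\infty$. More precisely, there are constants $c,C>0$, not depending on $(e_h)$ or $\omega$, such that the following hold.*

*(a) Suppose $\Theta<\infty$. Take $\lambda\equiv1$, $m=\lfloor n^{1/3}\rfloor$, $b=(n\Theta)^{-1/(2s+2)}$ and $b_h=\min\{be_h^{-1/(s+4)},1/\log n\}$. Then, for all $x>0$,*
$$
\limsup_{n\to\infty}\ \sup_{\mathcal P}\ \mathrm P\big(|\hat f(\omega)-f(\omega)|>x\,\Theta^{(s+4)/(2s+2)}r_n\big)\le C/x^2 .
$$

*(b) For every $N\ge0$, with the infimum taken over all estimates,*
$$
\liminf_{n\to\infty}\ \inf_{\tilde f}\ \sup_{\mathcal P}\ \mathrm P\big(|\tilde f-f(\omega)|\ge c\,\Theta_N^{(s+4)/(2s+2)}r_n\big)\ge\tfrac14 .
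$$

*(c) No estimate with a common bandwidth that satisfies Assumption 2.2 attains the rate $r_n$.*

The proof of (b) for $N=0$ perturbs only $\rho(0)$. Thus even a single local Gaussian correlation cannot be estimated faster than $r_n$.

## 3 Examples and interpretations

**The decay of $\epsilon_h$:** No decay is assumed in Theorems 2.1 and 2.3. The decay in Theorem 2.2 follows from one further derivative and enough mixing. If $\sup_h\|g_h\|_5<\infty$, the proof of Lemma B.2(a), applied to derivatives up to order four, gives $\|d_h\|_4=O(|h|^{-A/7})$. Under geometric mixing, Theorem 2.2 then applies with $s=4$ and any $\kappa\in(\frac13,1)$. The whole spectrum is estimated with uniform error $O_P(n^{-1/5})$.

**Comparison of the hypotheses:** In the notation of JT23, their mixing condition gives Assumption 2.1(a) with $A=(a+1)\nu/(\nu-2)>2$. They require $nb^{10}/\log n\to\infty$ and $m^\delta b\to0$ for an exponent $\delta\ge2$, and these imply Assumption 2.2. When the denominator $\nu(a-1)-2$ in their formula for $\delta$ is positive, one has $1/\delta\le1-2/A$, so (2.4) follows as well.

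For $A>4$ and $b=n^{-1/11}$, the range $m=o(n^{1/22})$ of JT23 becomes $m=o(n^{5/11}/\log^4n)$. Up to the logarithm, this is the whole range in which $m/(nb^6)\to0$.

Some of the present hypotheses are stronger than those of JT23. The kernel is a smooth product kernel, the two coordinates share a bandwidth, and the densities are uniformly bounded. The $g_h$ also have more than two derivatives, which reflects the fact that $\rho(h)$ is a function of their second derivatives.

**The centring:** Theorem 2.1 of JT23 is displayed with centring at $f$. Its proof centres at bandwidth-dependent population values, and it has to be read with centring at $f_n$. Indeed, take a Gaussian series whose only non-zero cross-correlation is $\rho(1)$, and use the Tukey–Hanning window. Then $|f_n-f|\asymp m^{-2}$, whereas the conditions of JT23 give $m^{-2}\sqrt{nb^6/m}\to\infty$. Theorem 2.2 gives inference for $f$ itself, and it allows this window.

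**The variance:** In Theorem 2.3 the variance depends only on $v$, $K$ and $\lambda$, so it need not be estimated. By (2.3), $\sigma_\infty^2$ is $1/8$ at the centre and about $0.59$ at $v=(-1.28,-1.28)$.

## 4 Conclusion

With bandwidths that grow with the lag, the local Gaussian cross-spectrum can be estimated as fast as one local Gaussian correlation, and the error has a continuous Gaussian limit. For $s=4$ and $e_h\asymp(1+|h|)^{-\gamma}$, the rate $n^{-1/5}$ is attainable at a fixed frequency exactly when $\gamma>4/3$. Uniformity over frequencies has been proved for $\gamma>5/3$. Uniformity for $4/3<\gamma\le5/3$, and a data-driven choice of $b$, are left open.

## Appendix A: The proofs of Theorems 2.1–2.4

Appendix B constructs centred real variables $S_h$ with $\mathrm ES_h^2\le C$. By Lemma B.4, uniformly in $\omega$,
$$
\hat f(\omega)-f_n(\omega)=\sum_{|h|\le m}\lambda_m(h)(nb_h^6)^{-1/2}S_he^{-2\pi i\omega h}+o_P(V_n^{1/2}). \tag{A.1}
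$$
Under (2.4), Lemma B.3 gives, for all coefficients $c_h$,
$$
\mathrm E\Big|\sum_{|h|\le m}c_hS_h\Big|^2\le C\sum_{|h|\le m}|c_h|^2 . \tag{A.2}
$$
Lemma B.2(b) gives
$$
\sup_\omega|f_n(\omega)-f(\omega)|\le C\sum_{|h|\le m}\epsilon_hb_h^{s-2}+C\sum_{h\in\mathbb Z}|1-\lambda_m(h)|\,|\mathcal Jd_h| . \tag{A.3}
$$
These three statements hold uniformly over $\mathcal P$.

**Proof of Theorem 2.1.** In both cases $nb^6V_n$ is bounded. By (A.1), it suffices to consider
$$
\sum_{|h|\le m}\lambda_m(h)\beta_h^{-3}S_he^{-2\pi i\omega h}.
$$
Fix $N\ge1$. Lemma B.5 with $N$ in place of $m$, together with the Cramér–Wold device, gives $(S_h)_{|h|\le N}\to(\sigma_hN_h)_{|h|\le N}$ in distribution. The part of the sum with $|h|\le N$ therefore converges, in the supremum norm, to the corresponding part of $\mathbb G$.

In case (a), the remaining part has expected supremum at most $C\sum_{|h|>N}\beta_h^{-3}$. In case (b), (A.2) bounds its second moment at each frequency by $C\sum_{|h|>N}\beta_h^{-6}$. The same bounds hold for the tail of $\mathbb G$, and they tend to zero as $N\to\infty$, uniformly in $n$. This proves both claims. ∎

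**Proof of Theorem 2.2.** In all three parts, $b$ is at most a negative power of $n$, and $nb^6/\log^4n\to\infty$. Hence $m\to\infty$, $m\le b^{-3}=o(\sqrt n)$, $\bar b\le2/\log n$ and $V_n\asymp(nb^6)^{-1}$. Theorem 2.1(a) applies.

The first sum in (A.3) is $O(b^{s-2})$, because $\kappa(s-2)<\gamma-1$. Choose $\theta$ with $\kappa(s-2)<\theta<\min(2,\gamma-1)$. The second sum is at most
$$
C\sum_h(|h|/m)^\theta\epsilon_h=O(m^{-\theta})=O\big((b\log n)^{\theta/\kappa}\big)=o(b^{s-2}).
$$
Thus $\sqrt{nb^6}\sup_\omega|f_n-f|=O(\sqrt{nb^{2s+2}})$. This proves (a) and the first claim of (b). The rest of (b) follows from the expansions $|1+z|=1+\operatorname{Re}z+O(|z|^2)$ and $\operatorname{Arg}(1+z)=\operatorname{Im}z+O(|z|^2)$, with $z=(\hat f-f)/f$.

For (c), Lemma B.4 and the continuity of $\sigma$ give $\max_{|h|\le m}|\hat\sigma_h-\sigma_h|=o_P(1)$. Given the data, the expected supremum distance between the simulated series and $\mathbb G$ is at most
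$$
\sum_h\beta_h^{-3}|\lambda_m(h)\hat\sigma_h-\sigma_h|=o_P(1).
$$
The variable $\sup_\omega|\mathbb G|$ has no atoms. Indeed, given the other $N_h$, its square is a strictly convex function of $N_0$, since $\sigma_0>0$. The distribution functions of the actual and the simulated suprema therefore converge uniformly, the latter in probability, to the same continuous function. This gives the coverage. ∎

**Proof of Theorem 2.3.** Here $V_n=(2m+1)/(nb^6)$. By (A.1), a real linear combination of the real and imaginary parts equals $\sum_hc_hS_h+o_P(1)$, where
$$
c_h=m^{-1/2}\lambda_m(h)\sum_j(x_j\cos2\pi\omega_jh+y_j\sin2\pi\omega_jh).
$$
Since $\sigma_h\to\sigma_\infty$, approximation of $\lambda^2$ by step functions gives
$$
\frac1m\sum_{|h|\le m}\lambda_m(h)^2\sigma_h^2e^{2\pi i\theta h}\to2\tau^2\,1\{\theta\in\mathbb Z\}.
$$
Taking $\theta=\omega_j\pm\omega_k$ identifies the limit of $\sum c_h^2\sigma_h^2$ as the stated variance. Lemma B.5 completes the proof. ∎

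**Proof of Theorem 2.4.** The equivalence follows from (a) and (b).

*Part (a).* Put $\varrho_n=\Theta^{(s+4)/(2s+2)}r_n$, so that $\varrho_n=\Theta b^{s-2}=\{\Theta/(nb^6)\}^{1/2}$. Since $r_n^2\ge n^{-2/5}$,
$$
V_n\le\frac{\Theta}{nb^6}+\frac{3m\log^6n}{n}=\varrho_n^2(1+o(1)).
$$
Assumption 2.2 therefore holds. The first sum in (A.3) is at most $\Theta b^{s-2}$.

Note that $\Theta<\infty$ implies $\sum e_h<\infty$. By Lemma B.2(a) at scale $b$, the second sum in (A.3) is at most
$$
C\sum_{|h|>m}(e_hb^{s-2}+|h|^{-A}b^{-4})=o(b^{s-2})+O(b^{-4}/n)=o(\varrho_n).
$$
The claim follows from (A.1), (A.2) and Chebyshev's inequality.

*A family of series.* Parts (b) and (c) use local perturbations as in Stone (1980), placed at several lags. Let $\vartheta$ be smooth, odd and supported in $[-1,1]$, with $\vartheta'(0)=1$. Fix $N$, and take signs $\varsigma_h$ and scales $t_h\to0$. For $|h|\le N$, put
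$$
d_h(z)=c_1\varsigma_he_ht_h^s\,\vartheta\Big(\frac{z_1-v_1}{t_h}\Big)\vartheta\Big(\frac{z_2-v_2}{t_h}\Big),
$$
and put $d_h=0$ for $|h|>N$. If $c_1$ is small enough, depending only on $s$ and $\vartheta$, then $\|d_h\|_s\le e_h$.

Let the $Z_{1,t}$ be independent standard normal variables. Given all of them, let the $Z_{2,t}$ be independent with densities
$$
z\mapsto\phi(z)+\sum_{|h|\le N}\frac{d_h(Z_{1,t+h},z)}{\phi(Z_{1,t+h})}. \tag{A.4}
$$
Each $d_h$ integrates to zero in either variable. For large $n$, (A.4) is therefore a density, bounded by $2\phi$. Moreover, $Z_{2,t}$ is standard normal and the lag densities are $g_\infty+d_h$. All joint densities are bounded by one.

This series has $\alpha(j)=0$ for $j>2N$. Replacing $Z_{2,t}$, $|t|\le N$, by independent standard normal variables changes its law by $o(1)$ in total variation. After that replacement, the variables with $t\le0$ are independent of those with $t\ge1$. Hence $\alpha(j)\le\alpha(1)=o(1)$, and the series belongs to $\mathcal P$ for large $n$.

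Only the fifth component of $\mathcal Jd_h$ is non-zero. By Appendix B.1, $c_2:=\partial_5R(\mathcal Jg_\infty)>0$. Consequently
$$
\rho(h)=c_1c_2\varsigma_he_ht_h^{s-2}(1+o(1))\quad(|h|\le N),\qquad \rho(h)=0\quad(|h|>N). \tag{A.5}
$$

*Part (b).* Take $t_h=(n\Theta_N)^{-1/(2s+2)}e_h^{-1/(s+4)}$. Since $|\cos|+|\sin|\ge1$, we can choose the $\varsigma_h$ to be either the signs of $\cos2\pi\omega h$ or those of $\sin2\pi\omega h$ so that, for large $n$,
$$
|f(\omega)|\ge\tfrac13c_1c_2\sum_{|h|\le N}e_ht_h^{s-2}=\tfrac13c_1c_2\Theta_N^{(s+4)/(2s+2)}r_n .
$$
Compare this series with the one in which all $Z_{i,t}$ are independent, for which $f=0$.

Condition on the first component, and bound the Kullback–Leibler divergence of (A.4) from $\phi$ by the $\chi^2$ divergence. The cross terms have mean zero. The divergence between the two samples is thus at most
$$
n\sum_{|h|\le N}\int\frac{d_h^2}{g_\infty}\le Cc_1^2\,n\sum_{|h|\le N}e_h^2t_h^{2s+2}=Cc_1^2,
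$$
where $C$ does not depend on $N$. Choose $c_1$ so that this is at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$, so every test between the two series has an error probability of at least $1/4$ under one of them. Applying this to the test that picks the value of $f(\omega)$ nearest to $\tilde f$ proves (b), with $c=c_1c_2/6$.

*Part (c).* Suppose that a common bandwidth $b$ attains the rate. For the independent series $f_n=f=0$, so Theorem 2.3 forces $V_n=O(r_n^2)$. Since $m\to\infty$, this gives $b^{s-2}/r_n\to\infty$.

Now use the family above with $N=0$ and $t_0=\theta b$, for a fixed $\theta\in(0,1)$. By (A.5), $|f(\omega)|=|\rho(0)|\ge c(\theta b)^{s-2}$. By Lemma B.1,
$$
|f_n(\omega)|=|\rho(0|b)|\le C|\mathcal J_bd_0|\le Cb^{-4}\int|d_0|\le C\theta^{s+2}b^{s-2}.
$$
For small $\theta$, it follows that $|f_n(\omega)-f(\omega)|/r_n\to\infty$. But (A.1) and (A.2) give $\hat f(\omega)-f_n(\omega)=O_P(r_n)$ uniformly over $\mathcal P$. This is a contradiction. ∎

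## Appendix B: The underlying asymptotic results

Let $\mathcal K$ be a compact set of regular jets that contains $\mathcal Jg_\infty$ and every $\mathcal Jg_h$. Under Assumption 2.1, such a set exists by Lemma B.2(a). All constants and remainder bounds below depend on the series only through $A$, $s$, $C_0$ and $\mathcal K$. Bandwidths are assumed to be sufficiently small. Write $\langle j\rangle=1+|j|$.

Mixing is used through the inequality of Ibragimov (1962):
$$
|\operatorname{Cov}(F,G)|\le4\alpha(l)\|F\|_\infty\|G\|_\infty,
$$
where $F$ depends on the series up to some time $t$, and $G$ on the series from time $t+l$ onwards. Suppose that at most four bounded variables split into two groups separated in this way. Their joint cumulant would vanish if the groups were independent, so a comparison of moments gives
$$
|\operatorname{cum}(F_1,\dots,F_r)|\le C\langle l\rangle^{-A}\prod_i\|F_i\|_\infty . \tag{B.1}
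$$

### B.1 The local fit as a smooth function of the jet

Put $D_b=\operatorname{diag}(1,b,b,b^2,b^2,b^2)$, and define
$$
\mathcal J_bg=D_b^{-1}M^{-1}\!\int K(x)p(x)g(v+bx)\,dx,\qquad
\hat J(h)=\frac{D_{b_h}^{-1}M^{-1}}{(n-|h|)b_h^2}\sum_tK(x_t)p(x_t). \tag{B.2}
$$
Here $x_t=((\hat Z_{1,t+h},\hat Z_{2,t})-v)/b_h$, and the sum runs over the observed pairs. These are the local moment estimates of Strähl et al. (2020), who relate them to the unconstrained log-quadratic fit of Loader (1996). The Gaussian fit differs from that fit by the constraint that it integrates to one.

The operator $\mathcal J_b$ returns the jet of any quadratic polynomial. Since $K$ is even, $\mathcal J_b$ is even in $b$, and cubic terms affect only its two gradient components, by $O(b^2)$. Taylor's formula therefore gives
$$
|\mathcal J_bg-\mathcal Jg|\le C\|g\|_sb^{s-2}. \tag{B.3}
$$

Write $\log\psi(v+x)=\eta'p(x)$, with $\eta=(a,q',-P_{11},-P_{12},-P_{22})'$. The Gaussian densities form the set $\mathcal G=\{\eta:P\succ0,\ a=\Lambda(q,P)\}$. This set is closed, because $\Lambda\le\frac12\log\det P$. Put
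$$
Q_b(\eta;J)=\int K(x)e^{\eta'p(bx)}dx-\eta'D_bMD_bJ .
$$
Then (2.1) equals $Q_b(\eta;\mathcal J_bg)$, and its empirical version equals $Q_{b_h}(\eta;\hat J(h))$.

**Lemma B.1.** *There are $\delta>0$ and a smooth function $R(b,J)$, defined for $|b|<\delta$ and $\operatorname{dist}(J,\mathcal K)<\delta$, with the following properties.*

1. *It is even in $b$, and its derivatives up to order three are bounded.*
2. *For $b\ne0$, $Q_b(\cdot\,;J)$ has a unique minimiser on $\mathcal G$, whose correlation is $R(b,J)$.*
3. *Every such $J$ is regular, and $R(0,J)=R(J)$.*
4. *$R(b,\mathcal J_bg_\infty)=0$ for small $b$.*

**Proof.** By uniqueness and compactness, it suffices to work near $(0,J^*)$ for one regular jet $J^*$.

*The unconstrained fit.* By Taylor's formula with integral remainder, the map $(b,\zeta)\mapsto\mathcal J_be^{\zeta'p(\cdot-v)}$ extends smoothly to $b=0$. At $b=0$ it sends $\zeta$ to the jet of $e^{\zeta'p(\cdot-v)}$, which is a diffeomorphism onto $\{J_1>0\}$. The implicit function theorem gives a smooth $\zeta=\zeta(b,J)$ with $\mathcal J_be^{\zeta'p(\cdot-v)}=J$.

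*Rescaling.* Substitute $\eta=\zeta+b^2D_b^{-1}y$, and put $\chi(t)=e^t-1-t$. Then
$$
b^{-4}\{Q_b(\eta;J)-Q_b(\zeta;J)\}=\Psi(b,J,y):=\int K(x)e^{\zeta'p(bx)}\,b^{-4}\chi(b^2y'p(x))\,dx .
$$
For bounded $y$, the function $\Psi$ extends smoothly to $b=0$, with $\Psi(0,J,y)=\frac12J_1y'My$. Since $b^2D_b^{-1}$ is polynomial in $b$, the constraint $\eta\in\mathcal G$ also extends smoothly. Its gradient in $y$ is non-zero, because $\partial\Lambda/\partial P$ is positive definite.

At $b=0$, the constraint says that $P\in\mathcal S$, and it leaves $y_1,y_2,y_3$ free. Minimising over these three coordinates gives $\frac18J_1\|P-H\|_K^2$. By regularity, the constrained problem at $(0,J^*)$ has a unique minimiser $y^*$, and this minimiser is non-degenerate.

*Stability.* Near $y^*$, the feasible set is a smooth graph that depends smoothly on $(b,J)$. By the implicit function theorem, it contains exactly one constrained critical point near $y^*$. This point is non-degenerate and smooth in $(b,J)$.

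It remains to show that it is the global minimiser. The function $\Psi(b,J,\cdot)$ is convex, vanishes at the origin, and converges locally uniformly to a positive definite quadratic form as $(b,J)\to(0,J^*)$. Its sublevel sets at any fixed level are therefore uniformly bounded near $(0,J^*)$. Since $\mathcal G$ is closed, global minimisers exist, and each of their limit points is feasible and optimal at $(0,J^*)$. They thus tend to $y^*$ and coincide with the critical point just found.

Evenness follows from $Q_{-b}=Q_b$. Item 4 holds because $\psi=g_\infty$ minimises the integrand of (2.1) pointwise when $g=g_\infty$. ∎

**Proof of Lemma 2.1.** A Gaussian jet has $H\in\mathcal S$, so it is regular. Openness, smoothness and the limit as $b\to0$ follow from Lemma B.1 and (B.3).

Varying $J_4,J_5,J_6$ leaves $\mathcal S$ fixed and varies $H$ freely. Differentiating the first-order condition shows that the derivative of the nearest point $P$ with respect to $H$ maps onto the tangent plane of $\mathcal S$.

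The function $-P_{12}/\sqrt{P_{11}P_{22}}$ has non-zero gradient and is constant along rays. Rays are transversal to $\mathcal S$, since
$$
\frac{d}{dt}\Lambda(q,tP)\Big|_{t=1}=1+\tfrac12q'P^{-1}q>0 .
$$
Its differential is therefore non-zero on the tangent plane. Hence $(\partial_4R,\partial_5R,\partial_6R)\ne0$, and $\sigma^2>0$.

At $\mathcal Jg_\infty$ one has $P=H=I$ and $q=-v$. The tangent plane is $\{B:\operatorname{tr}(BT)=0\}$, where $T=I+vv'$. Let $\Pi$ be the projection onto it that is orthogonal for $\|\cdot\|_K$. A change $B$ in $\nabla^2g(v)$ changes $R$, to first order, by $(\Pi B)_{12}/g_\infty(v)$.

Let $O$ be the matrix with zero diagonal and ones off the diagonal. The inner product $\langle B,O\rangle_K$ is a positive multiple of $B_{12}$, and this functional is non-zero on the tangent plane. So $(\Pi O)_{12}$ is a positive multiple of $\|\Pi O\|_K^2>0$. This proves $\partial_5R(\mathcal Jg_\infty)>0$, as used in (A.5).

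For the Gaussian kernel, $\|B\|_K^2=2\operatorname{tr}B^2$, and the last three components of $KM^{-1}p$ are the second derivatives of $K$. With $B_v=O/2-v_1v_2T/\operatorname{tr}T^2$, Plancherel's identity gives
$$
\sigma_\infty^2=\frac1{g_\infty(v)}\int\{\operatorname{tr}(B_v\nabla^2K)\}^2=\frac{(\operatorname{tr}B_v)^2+2\operatorname{tr}B_v^2}{16\pi g_\infty(v)} .
$$
Here $\operatorname{tr}T^2=2+2|v|^2+|v|^4$, $\operatorname{tr}B_v=-v_1v_2(2+|v|^2)/\operatorname{tr}T^2$ and $\operatorname{tr}B_v^2=\frac12-v_1^2v_2^2/\operatorname{tr}T^2$. Substitution gives (2.3). ∎

### B.2 The bias

**Lemma B.2.** *(a) For $0<t\le1$ and any partial derivative $\partial^r$ of order $r\le2$,*
$$
\|\partial^rd_h\|_\infty\le C\big(\epsilon_ht^{s-r}+\langle h\rangle^{-A}t^{-2-r}\big).
$$
*In particular, $\mathcal Jd_h\to0$. Moreover, $\epsilon_h':=\|d_h\|_\infty+\|\nabla d_h\|_\infty$ satisfies $\sum_h\epsilon_h'^2\le C$.*

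*(b) $|\rho(h|b)-\rho(h)|\le C\epsilon_hb^{s-2}$ and $|\rho(h)|\le C|\mathcal Jd_h|$.*

**Proof.** (a) Convolve $d_h$, at scale $t$, with a smooth compactly supported product kernel that has integral one and vanishing moments of orders one to four. This changes $\partial^rd_h$ by $O(\epsilon_ht^{s-r})$. The derivative of the convolution at any point is the covariance between a function of $Z_{1,h}$ and a function of $Z_{2,0}$. The product of their supremum norms is $O(t^{-2-r})$, so (B.1) gives the inequality.

Taking $t=\langle h\rangle^{-A/(s+2)}$ gives the bound $C\langle h\rangle^{-A(s-r)/(s+2)}$. The remaining claims follow, since $A(s-1)/(s+2)>1/2$.

(b) Put $F(b,z)=R(b,\mathcal J_bg_\infty+z)$. This function is smooth near the origin and even in $b$, and $F(b,0)=0$. Hence $|F(b,z)-F(0,z)|\le Cb^2|z|$. If $\epsilon_h$ is below a small constant, (B.3) gives
$$
|\rho(h|b)-\rho(h)|=|F(b,\mathcal J_bd_h)-F(0,\mathcal Jd_h)|\le C\epsilon_hb^{s-2}.
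$$
Otherwise, Lemma B.1 and (B.3) give the bound $Cb^{s-2}$, which is then of the required form. The last claim holds because $R$ is bounded and smooth, with $R(\mathcal Jg_\infty)=0$. ∎

### B.3 Covariances across lags

A *$b$-weight* for component $i$ is one of the functions
$$
u(y)=x^jK_0(x),\qquad x=(\Phi^{-1}(y)-v_i)/b,\quad j\in\{0,1,2\},\quad 0<y<1 .
$$
For small $b$, the decay of $K_0$ absorbs the factors $1/\phi$ produced by differentiation. Thus
$$
\|u^{(r)}\|_\infty\le Cb^{-r}\quad(r\le2),\qquad \int|u(\Phi(z))|\,dz\le Cb . \tag{B.4}
$$
Put $\mu_u=\int_0^1u=O(b)$ and $\bar u=u-\mu_u$.

By (B.2), there are vectors $c_{uw}=O(b_h^{-4})$, indexed by finitely many pairs of $b_h$-weights, such that
$$
\hat J(h)=\sum_{u,w}\frac{c_{uw}}{n-|h|}\sum_tu(\hat U_{1,t+h})w(\hat U_{2,t}),\qquad 
\mathcal J_{b_h}g_h=\sum_{u,w}c_{uw}\,\mathrm E\,u(U_{1,h})w(U_{2,0}).
$$
Define $X_{h,t}^{uw}=\bar u(U_{1,t+h})\bar w(U_{2,t})$, and
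$$
\xi_{h,t}=b_h^3\,\nabla_JR(b_h,\mathcal J_{b_h}g_h)'\sum_{u,w}c_{uw}(X^{uw}_{h,t}-\mathrm EX^{uw}_{h,t}),\qquad S_h=\frac1{\sqrt n}\sum_{t=1}^n\xi_{h,t}.
$$
The coefficients of the $X^{uw}_{h,t}$ in $\xi_{h,t}$ are $O(1/b_h)$. Both factors of $X^{uw}_{h,t}$ are centred. Lemma B.4 will show that this centring is produced by the ranks.

**Lemma B.3.** *Let $\bar b\to0$ and let (2.4) hold. Uniformly over real $c_h$ and finite sets $\mathcal T\subset\mathbb Z$,*
$$
\operatorname{Var}\Big(\sum_{t\in\mathcal T}\sum_{|h|\le m}c_h\xi_{h,t}\Big)=|\mathcal T|\Big\{\sum_hc_h^2\sigma_h^2+o(1)\sum_hc_h^2\Big\}. \tag{B.5}
$$
*Even without (2.4), $\operatorname{Var}(\sum_{t\in\mathcal T}X_{h,t}^{uw})\le C|\mathcal T|b_h^2$.*

**Proof.** Let $u,w$ be $b_h$-weights and $\tilde u,\tilde w$ be $b_k$-weights. Put $\mathfrak b=b_hb_k$, $i=j+k-h$, and
$$
F_1=u(U_{1,h}),\quad F_2=w(U_{2,0}),\quad F_3=\tilde u(U_{1,j+k}),\quad F_4=\tilde w(U_{2,j}).
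$$
Then $\operatorname{Cov}(X^{uw}_{h,0},X^{\tilde u\tilde w}_{k,j})$ equals
$$
\operatorname{Cov}(F_1,F_3)\operatorname{Cov}(F_2,F_4)+\operatorname{Cov}(F_1,F_4)\operatorname{Cov}(F_2,F_3)+\operatorname{cum}(F_1,\dots,F_4). \tag{B.6}
$$
By Assumption 2.1(b) and (B.4), each factor contributes at most $Cb_h$ or $Cb_k$ to a product moment. The exceptions are the pair $F_1,F_3$ when $i=0$ and the pair $F_2,F_4$ when $j=0$. Such a pair contributes at most $C\mathfrak b^{1/2}$.

*The diagonal.* If $i=j=0$, the covariance is $\mathrm EF_1F_2F_3F_4+O(b_h^3)$. Only the last three components of $c_{uw}$ have order $b_h^{-4}$. A change of variables and (2.2) therefore give $\mathrm E\xi_{h,0}^2=\sigma_h^2+o(1)$, uniformly in $h$.

*The products of covariances.* Now let $(i,j)\ne(0,0)$. A covariance in (B.6) between distinct variables at time distance $l$ is at most
$$
C\min(\mathfrak b,\langle l\rangle^{-A})\le C\mathfrak b^{1/2+\delta}\langle l\rangle^{-1-\delta}
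$$
for some $\delta>0$, since $A>2$. After division by $\mathfrak b$, the first two terms of (B.6) are bounded by
$$
C\bar b^{2\delta}\big\{(\langle i\rangle\langle j\rangle)^{-1-\delta}+(\langle j-h\rangle\langle j+k\rangle)^{-1-\delta}\big\}.
$$
The sum of this over $(k,j)$ is $o(1)$, uniformly in $h$.

*The cumulant.* Put $D=\max(|i|,|j|)$. Splitting the four times at their largest gap, (B.1) shows that the cumulant is $O(D^{-A})$. It is also $O(\mathfrak b^2)$ if $ij\ne0$, and $O(\mathfrak b^{3/2})$ otherwise.

If $A>4$, then for small $\delta>0$,
$$
\min(\mathfrak b^2,D^{-A})\le\mathfrak b^{1+\delta}D^{-2-\delta},\qquad \min(\mathfrak b^{3/2},D^{-A})\le\mathfrak b^{1+\delta}D^{-1-\delta}.
$$
The first bound is summable over $(i,j)\in\mathbb Z^2$, and the second over the two axes. After division by $\mathfrak b$, the sum over $(k,j)$ is again $o(1)$.

If $A\le4$, the sum over $j$ for fixed $h,k$ is at most
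$$
C\mathfrak b^{3/2}+C\sum_{j\ne0}\min(\mathfrak b^2,|j|^{-A})\le C\mathfrak b^{2-2/A}.
$$
After division by $\mathfrak b$ and summation over $k$, this gives $O(m\bar b^{\,2-4/A})$, which is $o(1)$ by (2.4).

The inequality $2|c_hc_k|\le c_h^2+c_k^2$ now yields (B.5). For the last claim only $k=h$ occurs, so (2.4) is not needed. ∎

### B.4 The effect of the ranks

**Lemma B.4.** *Under Assumptions 2.1 and 2.2, $\max_{|h|\le m}|\hat J(h)-\mathcal Jg_h|=o_P(1)$, and*
$$
\sum_{|h|\le m}\big|\hat\rho(h|b_h)-\rho(h|b_h)-(nb_h^6)^{-1/2}S_h\big|=o_P(V_n^{1/2}).
$$

**Proof.** *Step 1: the marginal empirical processes.* For functions $F,G$ bounded by one and any finite $\mathcal T$,
$$
\operatorname{Var}\sum_{t\in\mathcal T}F(U_{1,t+h})G(U_{2,t})\le C|\mathcal T|, \tag{B.7}
$$
uniformly in $h$. To see this, centre $F$ and $G$. Apply (B.1) to the resulting linear terms, and apply (B.1) and the identity (B.6) with $k=h$ to the product.

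Let $\Delta_i(y)=n^{-1}\sum_{t=1}^n1\{U_{i,t}\le y\}-y$, and write $\Delta=\Delta_1$. Choose $L$ with $n^3\le2^L<2n^3$. Let $\mathcal D_l$ be the partition of $(0,1]$ into left-open intervals of length $2^{-l}$. Let $\Delta^L(y)$ be the value of $\Delta$ at the left end of the cell of $y$ in $\mathcal D_L$. Telescoping over the levels gives
$$
\Delta^L=\sum_{l=1}^L\sum_{I\in\mathcal D_l}\delta_I1_I .
$$
Here $\delta_I$ is zero if $I$ is a left half, and is the increment of $\Delta$ over the adjacent left half otherwise.

Apply (B.7) with $G=1$ and $F=\sum_I\pm1_I$, and average over independent signs. This device is taken from Rio (2017, Chapter 7). It gives $\sum_{I\in\mathcal D_l}\mathrm E\delta_I^2\le C/n$. Since the empirical distribution function is monotone, $\|\Delta\|_\infty\le\|\Delta^L\|_\infty+2^{-L}$. The same holds for $\Delta_2$, so
$$
\mathrm E\|\Delta_i\|_\infty^2\le C\log^2n/n . \tag{B.8}
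$$
Almost surely there are no ties, and $|\hat U_{i,t}-U_{i,t}-\Delta_i(U_{i,t})|\le1/n$.

*Step 2: the marginal terms.* Fix $h$ and weights $u,w$. Write $b=b_h$, and let $\operatorname{ave}$ denote the average over the observed pairs. Use the decomposition
$$
uw=\mu_u\mu_w+\mu_w\bar u+\mu_u\bar w+\bar u\bar w .
$$
The ranks form a permutation, so a Riemann sum bound gives
$$
\sum_{t=1}^n\bar u(\hat U_{1,t})=\sum_{j=1}^n\bar u\big(\tfrac j{n+1}\big)=O(1/b).
$$
The average omits $|h|\le\sqrt n$ of these terms. By (B.4), (B.7) and (B.8), their sum has expected modulus at most $C(\sqrt{|h|}+b^{-1}\log n)$. Hence
$$
\mathrm E\big|\mu_w\operatorname{ave}\bar u(\hat U_{1,t+h})\big|\le C(b\sqrt{|h|}+\log n)/n .
$$
The term $\mu_u\bar w$ satisfies the same bound.

*Step 3: the product term.* Put
$$
\mathbb P_nF=\operatorname{ave}F(U_{1,t+h})u'(U_{1,t+h})\bar w(U_{2,t}),
$$
and let $\mathbb PF$ be its expectation with the function $F$ held fixed. By Taylor's formula, $\operatorname{ave}\bar u(\hat U_{1,t+h})\bar w(\hat U_{2,t})$ is the sum of $\operatorname{ave}X_{h,t}^{uw}$, the term $\mathbb P_n\Delta$, a symmetric term involving $\Delta_2$, and a remainder. By (B.4) and (B.8), the remainder has expected modulus $O(\log^2n/(nb^2))$.

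The random signs and (B.7) give $\sum_{I\in\mathcal D_l}\mathrm E|(\mathbb P_n-\mathbb P)1_I|^2\le C/(nb^2)$. The Cauchy–Schwarz inequality at each level then yields
$$
\mathrm E|(\mathbb P_n-\mathbb P)\Delta^L|\le CL/(nb).
$$

Next, $|\Delta(y)-\Delta^L(y)|$ is at most $2^{-L}$ plus the fraction of the sample in the cell of $y$. Under $\Phi^{-1}$, cells that meet $[1/n,1-1/n]$ have length at most $Cn2^{-L}$. By Assumption 2.1(b), two distinct observations thus share a cell with probability at most $2/n+Cn^22^{-L}\le C/n$. It follows that
$$
\mathrm E|\mathbb P_n(\Delta-\Delta^L)|+\mathrm E|\mathbb P(\Delta-\Delta^L)|\le C/(nb).
$$

It remains to bound
$$
\mathbb P\Delta=\iint\Delta(\Phi(z_1))\,\frac{(u\circ\Phi)'(z_1)}{\phi(z_1)}\,w(\Phi(z_2))\,d_h(z)\,dz .
$$
Write $\Delta(\Phi(z_1))$ as $\Delta(\Phi(v_1))$ plus an increment. For the constant part, integration by parts in $z_1$ gives expected modulus $O(\epsilon_h'b^2n^{-1/2})$. For the increment, (B.1) gives
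$$
\mathrm E|\Delta(y)-\Delta(y')|^2\le\frac Cn\sum_j\min(|y-y'|,\langle j\rangle^{-A})\le\frac Cn|y-y'|^{1/2}.
$$
Its contribution therefore has expected modulus $O(\epsilon_h'b^{5/4}n^{-1/2})$.

*Step 4: summation over the lags.* By the last claim of Lemma B.3, replacing the average of $X_{h,t}^{uw}-\mathrm EX_{h,t}^{uw}$ over the observed pairs by its average over $1\le t\le n$ costs $O(b\sqrt{|h|}/n)$ in $L^2$. Multiplying all the errors by $c_{uw}=O(b_h^{-4})$ gives
$$
\hat J(h)-\mathcal J_{b_h}g_h=\Xi_h+r_h,\qquad \Xi_h=\frac1n\sum_{t=1}^n\sum_{u,w}c_{uw}(X^{uw}_{h,t}-\mathrm EX^{uw}_{h,t}),
$$
where $\mathrm E|\Xi_h|^2\le C/(nb_h^6)$ and
$$
\mathrm E|r_h|\le C\left(\frac{\log^2n}{nb_h^6}+\frac{\sqrt{|h|}}{nb_h^3}+\frac{\epsilon_h'b_h^{1/4}}{\sqrt n\,b_h^3}\right).
$$
By the Cauchy–Schwarz inequality, Lemma B.2(a) and Assumption 2.2,
$$
\sum_{|h|\le m}\mathrm E|r_h|\le CV_n^{1/2}\Big(V_n^{1/2}\log^2n+\frac m{\sqrt n}+\bar b^{1/4}\Big)=o(V_n^{1/2}).
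$$
Consequently $\sum_h|\hat J(h)-\mathcal J_{b_h}g_h|^2=O_P(V_n)$. Together with (B.3), this proves the first claim.

With probability tending to one, Lemma B.1 now applies at all lags simultaneously, so that $\hat\rho(h|b_h)=R(b_h,\hat J(h))$. Expand $R(b_h,\cdot)$ about $\mathcal J_{b_h}g_h$. The term linear in $\Xi_h$ is $(nb_h^6)^{-1/2}S_h$. The other terms sum to at most
$$
C\sum_h|r_h|+C\sum_h|\hat J(h)-\mathcal J_{b_h}g_h|^2=o_P(V_n^{1/2}).\qquad∎
$$

### B.5 The central limit theorem

In this lemma, $m\ge1$ may be fixed, in which case (2.4) holds automatically. The proof combines Bernstein's blocks with cumulant bounds, as in Rosenblatt (1984).

**Lemma B.5.** *Suppose that $b_h\asymp b$ uniformly for $|h|\le m$, that $b\to0$, $m^2/n\to0$ and $nb^6/m\to\infty$, and that (2.4) holds. If the real coefficients $c_h$ satisfy $|c_h|\le Cm^{-1/2}$ and $\sum c_h^2\sigma_h^2\to\tau_0^2$, then $\sum_{|h|\le m}c_hS_h\to\mathrm N(0,\tau_0^2)$ in distribution.*

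**Proof.** The variables $\sum_hc_h\xi_{h,t}$ are stationary and centred. They are bounded by $C\sqrt m/b$ and depend only on the times $t-m,\dots,t+m$. Divide $1,\dots,n$ into alternating blocks of lengths $\ell_1$ and $\ell_2$, where
$$
m=o(\ell_2),\qquad \ell_2=o(\ell_1),\qquad \ell_1=o(n),\qquad n\ell_1^{-1}\ell_2^{-A}\to0. \tag{B.9}
$$
By (B.5), the short blocks and the incomplete last block are negligible. The sum $B$ over one long block has variance $\ell_1(\tau_0^2+o(1))$. By Ibragimov's inequality, replacing the long blocks by independent copies changes the characteristic function by $O(n\ell_1^{-1}\alpha(\ell_2-2m))=o(1)$. It remains to choose the lengths so that Lindeberg's condition holds.

*The case $A\le4$.* Put $\ell_0=(nb^2/m)^{1/2}$. Since $2A-4\ge2-4/A$, condition (2.4) gives
$$
\frac{\ell_0^2}{m^2}=\frac{nb^6/m}{(mb^2)^2}\to\infty,\qquad 
\frac{\ell_0^{2A+2}}{n^2}=\frac{(nb^6/m)^{A-1}}{(mb^{2A-4})^2}\to\infty .
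$$
Thus (B.9) holds for $\ell_1=\lfloor\delta_n\ell_0\rfloor$ and $\ell_2=\lfloor\delta_n^2\ell_0\rfloor$, if $\delta_n\to0$ slowly enough. Then $|B|\le C\delta_n\sqrt n$, which gives Lindeberg's condition.

*The case $A>4$.* Take $\ell_1=\lceil n^{3/4}\rceil$ and $\ell_2=\lceil n^{1/2}\rceil$. Cut a long block into consecutive pieces of length $m$, the last possibly shorter, with sums $W_1,W_2,\dots$. Then $|W_i|\le Cm^{3/2}/b$. We claim that
$$
\mathrm EW_i^4\le Cm^2b^{-4}. \tag{B.10}
$$

Before its mean is subtracted, $W_i$ is a sum of terms $X_{h,t}^{uw}$ with coefficients $O(b^{-1}m^{-1/2})$. Its fourth moment is thus a sum of expectations of eight bounded centred factors, whose times lie in an interval of length $3m$.

For such a tuple of eight times, let $G$ be the largest distance from one of them to its nearest neighbour. Two applications of Ibragimov's inequality to the most isolated factor bound the expectation by $C\langle G\rangle^{-A}$. If $G\le x$, where $1\le x\le6m$, the times form at most four clusters of diameter $O(x)$. There are $O(m^4x^4)$ such tuples. Summing over dyadic $x$ and using $A>4$, the expectations add up to $O(m^4)$. This proves (B.10).

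Now consider four indices of pieces, and let $d$ be the largest gap between them when they are ordered. There are $O(\langle d\rangle^2\ell_1/m)$ quadruples for each $d$. If $d\le3$, the joint cumulant of the four sums is $O(m^2b^{-4})$ by (B.10). If $d\ge4$, the two groups are at least $dm/4$ apart in time, and (B.1) gives the bound
$$
Cm^6b^{-4}(dm)^{-A}\le Cm^2b^{-4}d^{-A}.
$$
The fourth cumulant of $B$ is therefore $O(\ell_1mb^{-4})$, and
$$
\frac n{\ell_1}\cdot\frac{\mathrm EB^4}{n^2}\le C\Big(\frac{\ell_1}n+\frac m{nb^4}\Big)\to0 .
$$
This is Lyapunov's condition, and the proof is complete. ∎
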